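# A short proof of the reduction of modular opacity to nonblocking verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nondeterministic finite automata that synchronize only on observable events. A composed state is secret either when some coordinate is secret or when all coordinates are. Mohajerani and Lafortune abstract each component, build its observer, and add transitions to a blocking state. They prove that the result is nonblocking if and only if the system is current-state opaque and, with two-way observers, that nonblocking implies $K$-step or infinite-step opacity. We give one short, self-contained proof of all these statements. It rests on the fact that a delayed state estimate of the system is the Cartesian product of local ones. In the same setting, a small change to the construction makes the $K$-step and infinite-step tests exact.

**Keywords:** finite-state automata, opacity, delayed state estimates, nonblocking verification, modular systems.

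## 1 Introduction

A system may disclose a secret merely by being watched. *Opacity* is the requirement that an intruder who knows the model, and sees some of the events, never becomes certain of the secret.

The property was formulated for Petri nets in [1]. For automata, *current-state* opacity [2] protects the present state, *$K$-step* opacity [3] also protects the states visited up to $K$ observations ago, and *infinite-step* opacity [4] places no bound on the delay. The first can be checked on the current-state estimator, and the other two on the two-way observer of Yin and Lafortune [5].

For a modular system, one wants to build these observers for the components only. When all shared events are observable, the estimator of a composition is the composition of the estimators [6, Ch. 5]. Masopust and Yin [7] use this fact to decide modular current-state opacity in polynomial space. Noori-Hosseini, Lennartson and Hadjicostis reduce that problem to nonblocking verification [8], and to safety analysis of labeled local observers [9]. Abstractions that preserve opacity are studied in [10, 11].

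The subject of this paper is the theorem of Mohajerani and Lafortune [12], which covers abstraction and all three notions of opacity. It assumes that only observable events are shared, and that a composed state is secret when some coordinate is, or else when every coordinate is. The proof in [12] compares the observer of the whole system with the composition of the local observers. It uses an isomorphism for the forward observers, an inductive subautomaton argument for the reversed ones, a renaming lemma, and quoted characterizations of opacity. Each notion of opacity and each kind of secret is then treated separately, in nine theorems and nine corollaries.

Our proof makes no comparison between observers. We fix a past observation $s$ and a subsequent observation $t$, and consider the set $E(s,t)$ of states the system may have occupied between them. This set commutes with abstraction, and for a composition it is exactly a Cartesian product. The resulting condition for a violation of opacity can be read directly as a blocking run. Neither the observer nor the reversal of the whole system appears, and one argument serves all delays and both kinds of secret.

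The set $E(s,t)$ is the delayed state estimate, in the form used in [5]. For empty $t$, the product formula is known [6, 7, 8], and our treatment of current-state opacity is close to those works. The contribution is to carry out the argument for pairs $(s,t)$, which proves the whole theorem at once and also yields an exact test for every delay. No result of the cited papers is assumed.

Sect. 2 fixes the definitions. Sect. 3 describes the procedure and states the theorem, and Sect. 4 proves it. Sect. 5 gives the exact test, and Sect. 6 concludes.

## 2 Modeling framework

### 2.1 Automata and their composition

An *automaton* $G=\langle\Sigma,Q,\to,Q^\circ\rangle$ has a finite alphabet $\Sigma$ of observable events, a finite state set $Q$, and a nonempty set $Q^\circ$ of initial states. Its transitions are labeled by events of $\Sigma$ or by the unobservable event $\tau\notin\Sigma$. A set $Q^S\subseteq Q$ specifies the *secret* states. When marked states are given, $G$ is *nonblocking* if a marked state can be reached from every reachable state.

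The *observation* of a path is its sequence of labels with $\tau$ erased. We write $x\overset{s}{\Rightarrow}y$ if some path from $x$ to $y$, possibly empty, has observation $s$. We omit $y$ when it is arbitrary, and write $Q^\circ$ in place of $x$ to mean some initial state. Put

$$X_G(s)=\{q: Q^\circ\overset{s}{\Rightarrow}q\},\qquad Y_G(t)=\{q: q\overset{t}{\Rightarrow}\}.$$

**Definition 1.** The *synchronous composition* $G_1\parallel\cdots\parallel G_n$ has the union of the alphabets as its alphabet. Its states, initial states and marked states are the Cartesian products of the local ones. An observable event is executed jointly by all components whose alphabets contain it, while the others stay where they are. A $\tau$-transition moves a single component. Under $\parallel_\lor$ a state is secret if some coordinate is secret, and under $\parallel_\land$ if every coordinate is secret.

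For a string $s$ of a composition, $s_i$ denotes its projection onto the alphabet of the $i$th component.

**Definition 2** [12]. An equivalence relation $\sim$ on $Q$ is an *opaque observation equivalence* if $x\sim x'$ implies the following:

1. whenever $x'\overset{u}{\Rightarrow}y'$, there is $y\sim y'$ with $x\overset{u}{\Rightarrow}y$;
2. $x$ and $x'$ are both secret or both non-secret.

The *quotient* $\tilde G$ has the equivalence classes as states. It has a transition $[x]\overset{\sigma}{\to}[y]$ for each transition $x\overset{\sigma}{\to}y$ of $G$, including those with $\sigma=\tau$. Its initial and secret states are the classes of the initial and secret states of $G$.

**Definition 3.** The *current-state estimator* $\det(G)$ starts in $X_G(\varepsilon)$. On event $\sigma$ it moves from a set $X$ to $\{y: x\overset{\sigma}{\Rightarrow}y\text{ for some }x\in X\}$, provided that this set is nonempty. Let $G_R$ be $G$ with all transitions reversed and all states initial. The *two-way observer* [5] of $G$ is the composition of $\det(G)$, with each $\sigma$ renamed to a *forward* event $(\sigma,\epsilon)$, and $\det(G_R)$, with each $\sigma$ renamed to a *backward* event $(\epsilon,\sigma)$.

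Induction on the length of $s$ gives the usual property of the subset construction:

- **(O1)** $\det(G)$ can execute $s$ if and only if $X_G(s)\ne\emptyset$, and it then reaches $X_G(s)$.

A string $w$ of forward and backward events *encodes* $(s,t)$ if its forward events spell $s$ and its backward events, read from right to left, spell $t$. In $G_R$, the mirror image of $t$ leads to exactly the states in $Y_G(t)$. The two factors of the two-way observer share no event, so (O1) applied to each of them gives:

- **(O2)** If $w$ encodes $(s,t)$, the two-way observer can execute $w$ if and only if $X_G(s)$ and $Y_G(t)$ are nonempty, and it then reaches $(X_G(s),Y_G(t))$.

### 2.2 Notions of opacity

**Definition 4.** Let $K\in\{0,1,\dots,\infty\}$. An automaton is *$K$-step opaque* if, whenever $Q^\circ\overset{s}{\Rightarrow}q\overset{t}{\Rightarrow}$ with $q$ secret and $|t|\le K$, there is a non-secret $q'$ with $Q^\circ\overset{s}{\Rightarrow}q'\overset{t}{\Rightarrow}$. The cases $K=0$ and $K=\infty$ are *current-state* and *infinite-step* opacity.

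This is the standard notion, and the one tested in [12, Props. 1–3]. The formulas displayed in [12, Defs. 7 and 8] do not explicitly require $t$ to continue from $q'$. Read literally, they are implied by Definition 4, so Theorem 1(c) below holds for that reading as well.

Define the *delayed state estimate*

$$E_G(s,t)=X_G(s)\cap Y_G(t)=\{q: Q^\circ\overset{s}{\Rightarrow}q\overset{t}{\Rightarrow}\},$$

and call $(s,t)$ a *leak* of $G$ if $\emptyset\ne E_G(s,t)\subseteq Q^S$. Definition 4 says precisely that $G$ has no leak with $|t|\le K$.

**Example 1.** Let $A$ have alphabet $\{a,b\}$, states $0$ and $1$, both initial, and the single transition $1\overset{a}{\to}0$. Only state $1$ is secret. The nonempty estimates are $E_A(\varepsilon,\varepsilon)=\{0,1\}$, $E_A(a,\varepsilon)=\{0\}$ and $E_A(\varepsilon,a)=\{1\}$. The only leak is $(\varepsilon,a)$, so $A$ is current-state opaque but not 1-step opaque.

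## 3 Compositional opacity verification

This section recalls the procedure of [12] and states its correctness theorem. The input is a system $\mathcal G=G_1\parallel\cdots\parallel G_n$ composed by $\parallel_\lor$ or by $\parallel_\land$.

1. Replace each $G_i$ by its quotient $\tilde G_i$ under any opaque observation equivalence, possibly the identity. Put $\tilde{\mathcal G}=\tilde G_1\parallel\cdots\parallel\tilde G_n$, with the same kind of secret as $\mathcal G$.

2. Let $H_i$ be $\det(\tilde G_i)$ for the current-state test, and the two-way observer of $\tilde G_i$ for the $K$-step test.

3. Select the *$\psi$-states* of $H_i$. In the current-state test these are the states $X\subseteq\tilde Q_i^S$. In the $K$-step test they are the states $(X,Y)$ with $\emptyset\ne X\cap Y\subseteq\tilde Q_i^S$ that can be reached using at most $K$ backward events.

4. Mark every state of $H_i$. Add a new event $\psi_i$ to its alphabet, an unmarked state $\bot$ without outgoing transitions, and a $\psi_i$-transition from every $\psi$-state to $\bot$. Under $\parallel_\lor$ the events $\psi_1,\dots,\psi_n$ are distinct. Under $\parallel_\land$ they are one shared event.

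The composition of the resulting automata is denoted by $T_{\mathrm{cs}}$ for the current-state test and by $T_K$ for the $K$-step test. It can be passed to a compositional nonblocking checker such as that of [13].

**Theorem 1** (Mohajerani and Lafortune [12]). *Let $\mathcal G$ be composed as in Definition 1, by $\parallel_\lor$ or by $\parallel_\land$, and let $K\in\{0,1,\dots,\infty\}$.*

- *(a) $\mathcal G$ is $K$-step opaque if and only if $\tilde{\mathcal G}$ is.*
- *(b) $\mathcal G$ is current-state opaque if and only if $T_{\mathrm{cs}}$ is nonblocking.*
- *(c) If $T_K$ is nonblocking, then $\mathcal G$ is $K$-step opaque. This remains true if further states are selected as $\psi$-states.*

Part (a) contains the abstraction results in Sects. 5.1, 6.1 and 7.1 of [12]. Part (b) contains those of Sect. 5.3, and part (c) those of Sects. 6.3 and 7.3. The last sentence of (c) is included because the infinite-step test in [12] also selects states with $X\cap Y=\emptyset$.

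## 4 Correctness of the compositional approach

We prove Theorem 1 by following $E(s,t)$ through the procedure. Sect. 4.1 treats abstraction, Sect. 4.2 composition, and Sect. 4.3 the passage to nonblocking verification.

### 4.1 Opaque observation equivalence

Abstraction replaces each state of an estimate by its class. The proof is the usual lifting of paths along a weak bisimulation [14].

**Lemma 2.** *If $\tilde G$ is the quotient of $G$ by an opaque observation equivalence, then*

$$E_{\tilde G}(s,t)=\{[q]: q\in E_G(s,t)\}.$$

*In particular, the two estimates are empty for the same pairs, and $G$ and $\tilde G$ have the same leaks.*

*Proof.* Replacing the states of a path by their classes gives the inclusion $\supseteq$.

For the other inclusion, consider a transition of $\tilde G$ from $[x]$ to a class $C$, with observation $u$. It comes from a transition of $G$ from some $x'\sim x$ to some $y'\in C$. By Definition 2, $x\overset{u}{\Rightarrow}y$ for some $y\in C$. Repeating this step lifts any path of $\tilde G$ to $G$, from any chosen member of its first class.

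Now let $[x]\overset{s}{\Rightarrow}C\overset{t}{\Rightarrow}$ with $x\in Q^\circ$. Lifting the first part from $x$ gives $x\overset{s}{\Rightarrow}q$ with $q\in C$. Lifting the second part from $q$ gives $q\overset{t}{\Rightarrow}$. Hence $C=[q]$ with $q\in E_G(s,t)$.

The last assertion follows because $[q]$ is secret exactly when $q$ is. ∎

### 4.2 Synchronous composition of estimates

Once the observation is fixed, the components can choose their paths independently. The first assertion of the next lemma is standard; see, for example, the proof of [7, Thm. 11].

**Lemma 3.** *In $\mathcal G=G_1\parallel\cdots\parallel G_n$, we have $x\overset{s}{\Rightarrow}y$ if and only if $x_i\overset{s_i}{\Rightarrow}y_i$ in $G_i$ for every $i$. Consequently,*

$$E_{\mathcal G}(s,t)=E_{G_1}(s_1,t_1)\times\cdots\times E_{G_n}(s_n,t_n).\tag{1}$$

*Proof.* A path of $\mathcal G$ projects to the required local paths. Conversely, given local paths, go through the events of $s$ in order. At an event $\sigma$, each component whose alphabet contains $\sigma$ has $\sigma$ as the next observable event on its path. Let these components perform the preceding $\tau$-transitions, one after another, and then execute $\sigma$ together. At the end, let all components perform their remaining $\tau$-transitions. This gives $x\overset{s}{\Rightarrow}y$.

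Applying the equivalence to $s$ and to $t$, we see that $Q^\circ\overset{s}{\Rightarrow}q\overset{t}{\Rightarrow}$ holds if and only if $Q_i^\circ\overset{s_i}{\Rightarrow}q_i\overset{t_i}{\Rightarrow}$ holds for every $i$. This is (1). ∎

The subautomaton argument in [12] yields only the inclusion $\subseteq$ in (1). Having equality lets us describe the leaks of $\mathcal G$ completely.

**Proposition 4.** *A pair $(s,t)$ is a leak of $\mathcal G$ if and only if both of the following hold:*

- **(L1)** *$E_{G_i}(s_i,t_i)\ne\emptyset$ for every $i$;*
- **(L2)** *$(s_i,t_i)$ is a leak of $G_i$ for some $i$ under $\parallel_\lor$, and for every $i$ under $\parallel_\land$.*

*Proof.* The product (1) is nonempty exactly when (L1) holds, so assume (L1). Under $\parallel_\lor$, the product contains a non-secret state if and only if every factor does. Under $\parallel_\land$, it contains one if and only if some factor does. In both cases it contains none exactly when (L2) holds. ∎

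*Proof of Theorem 1(a).* By Lemma 2, conditions (L1) and (L2) are unchanged when each $G_i$ is replaced by $\tilde G_i$. Thus $\mathcal G$ and $\tilde{\mathcal G}$ have the same leaks. ∎

### 4.3 Opacity to nonblocking verification

It remains to recognize (L1) and (L2) in the transformed system.

*Proof of Theorem 1(b) and (c).* By part (a), we may replace $\mathcal G$ by $\tilde{\mathcal G}$ and drop the tildes. Let $T$ be $T_{\mathrm{cs}}$ or $T_K$.

A state of $T$ is unmarked exactly when it has a coordinate $\bot$, and such a coordinate never changes. So $T$ is blocking if and only if some $\psi_i$ can occur. Until the first such event, $T$ behaves as $H_1\parallel\cdots\parallel H_n$. Recall that the $\psi_i$ are private under $\parallel_\lor$ and shared under $\parallel_\land$. By the first assertion of Lemma 3, applied to the $H_i$, the system $T$ is blocking if and only if some string $w$ over their alphabets satisfies:

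- **(B1)** $H_i$ can execute $w_i$ for every $i$;
- **(B2)** $w_i$ leads $H_i$ to a $\psi$-state for some $i$ under $\parallel_\lor$, and for every $i$ under $\parallel_\land$.

(b) Here $H_i=\det(G_i)$, and $E_{G_i}(w_i,\varepsilon)=X_{G_i}(w_i)$. By (O1), conditions (B1) and (B2) are exactly (L1) and (L2) for the pair $(w,\varepsilon)$. Hence $T_{\mathrm{cs}}$ is blocking if and only if $\mathcal G$ has a leak of this form.

(c) Let $(s,t)$ be a leak of $\mathcal G$ with $|t|\le K$, and let $w$ encode it. Then $w_i$ encodes $(s_i,t_i)$ and contains $|t_i|\le K$ backward events. By (L1) and (O2), each $H_i$ executes $w_i$ and reaches a pair of sets whose intersection is $E_{G_i}(s_i,t_i)$. This gives (B1). The pair reached is a $\psi$-state whenever $(s_i,t_i)$ is a leak of $G_i$, so (L2) gives (B2). Hence $T_K$ is blocking. Selecting further $\psi$-states preserves (B1) and (B2). ∎

## 5 Exact $K$-step opacity verification

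The proof of Theorem 1 is now complete. This section uses Proposition 4 to explain why the converse of part (c) can fail, and to modify the test so that the converse holds. Both examples use the automaton $A$ of Example 1 and no abstraction.

**Example 2.** Let $B$ have alphabet $\{a,b\}$, initial state $p$, no secret state, and transitions $p\overset{b}{\to}r$ and $r\overset{a}{\to}r$. No event can occur in $A\parallel_\lor B$, and $(0,p)$ is a non-secret initial state. The system is therefore infinite-step opaque. However, the backward event $(\epsilon,a)$ takes the two-way observers to $(\{0,1\},\{1\})$ and $(\{p\},\{r\})$. The first of these is a $\psi$-state, so $T_1$ is blocking. The test overlooks that (L1) fails for $B$.

**Example 3.** Compose two copies of $A$ with disjoint alphabets by $\parallel_\land$. By Proposition 4, every leak $(s,t)$ has both copies of $a$ in $t$, so the system is 1-step opaque. Yet each observer reaches a $\psi$-state after one backward event of its own, and $T_1$ is blocking. The test bounds each $|t_i|$, but not $|t|$.

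Both defects can be removed without losing modularity. Let $H_i$ be the two-way observer of $\tilde G_i$, with all states marked. Form $H_i'$ by adding an unmarked state $\bot$ without outgoing transitions, and an event $\psi$ shared by all $n$ components. At a state $(X,Y)$:

- if $X\cap Y=\emptyset$, then $\psi$ is disabled;
- if $\emptyset\ne X\cap Y\subseteq\tilde Q_i^S$, then $\psi$ leads to $\bot$;
- otherwise, $\psi$ is a self-loop under $\parallel_\lor$ and is disabled under $\parallel_\land$.

As in other treatments of $K$-step opacity, such as [15], an auxiliary automaton keeps track of the delay. For finite $K$, let $C_K$ have states $0,\dots,K$, all marked, with initial state $0$. Its alphabet consists of all backward events, and each of them takes $j$ to $j+1$ for $j<K$. Let $C_\infty$ have one marked state and an empty alphabet.

**Theorem 5.** *Under the assumptions of Theorem 1, $\mathcal G$ is $K$-step opaque if and only if $H_1'\parallel\cdots\parallel H_n'\parallel C_K$ is nonblocking.*

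*Proof.* By Theorem 1(a), we may again drop the tildes. The composition is blocking exactly when it can reach a state with a coordinate $\bot$. An occurrence of $\psi$ that produces no $\bot$ leaves the state unchanged and may be deleted. So the composition is blocking if and only if, for some string $w$ without $\psi$, the string $w\psi$ can be executed and produces $\bot$.

Let $w$ encode $(s,t)$. The counter permits $w$ exactly when $|t|\le K$. By (O2), condition (L1) holds exactly when every $H_i'$ executes $w_i$ and reaches a pair with nonempty intersection, which is necessary for $\psi$ to occur. Given (L1), the rules above allow $\psi$ to occur and produce $\bot$ exactly when (L2) holds. By Proposition 4, the composition is blocking if and only if $\mathcal G$ has a leak with $|t|\le K$. ∎

For $\parallel_\land$ and $K=\infty$, this composition is just $T_\infty$. In that case the converse of Theorem 1(c) already holds for the $\psi$-states selected in Sect. 3.

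## 6 Conclusion

For components that share only observable events, and for secrets combined by $\lor$ or $\land$, the theorem of Mohajerani and Lafortune follows from two identities for delayed state estimates. Abstraction maps an estimate onto its set of classes, and composition forms Cartesian products. The same identities give an exact nonblocking test for $K$-step and infinite-step opacity. It would be useful to measure how the shared event and the counter in that test affect the performance of compositional verification tools.
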